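\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\snr}{\mathsf{u}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\data}{\mathbf{Z}^{(n)}}
\newcommand{\gap}{\widehat{\Delta}^{(n)}}
\newcommand{\LESM}{\mathscr{L}^{(n)}_{\mathrm{ESM}}}
\newcommand{\Gen}{\mathscr{G}^{(n)}}
\newcommand{\Mn}{\mathscr{M}_n}
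\newcommand{\es}{\varepsilon_{\mathrm{s}}}
\newcommand{\foX}{\overrightarrow{X}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Distribution-Free Bounds on the Data-Dependent Gap\\ of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score error of a trained score-based generative model (SGM) is the sum of a training loss, a generalization gap, and a data-dependent diffusion gap. Dupuis, Shariatian, Haddouche, Durmus and Simsekli proved this decomposition and used it to obtain high-probability bounds on the generated distribution. Their control of the diffusion gap requires data in a ball of radius $D$, and its $n^{-1/2}$ rate carries a constant exponential in $D^2/h$, where $h$ is the step size. We determine the worst-case size of this gap up to universal constants, for every sample size $n$, confidence level $\delta$, dimension $d$, radius and noise schedule. For constant steps, it contributes to the Kullback--Leibler bound a term of order at most
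\[
\min\Big\{\log(\rme n),\ d\log\Big(1+\frac{D^2}{dh}\Big)\Big\}\sqrt{\frac{\log(2/\delta)}{n}}.
\]
The bound on the gap with $\log(\rme n)$ holds for every data distribution, without any condition on its support, moments or regularity. The estimate is two-sided about an explicit non-positive mean, and it adapts to the intrinsic dimension. The matching lower bound also covers bounds computed from the training set.
\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) produce samples by approximately reversing a diffusion that turns data into noise \cite{HJA20,SSDK21}. The reversed drift involves the score of the noised data. This score is replaced by a network $s_\theta$, fitted on $n$ samples from the data distribution $\mu$ on $\R^d$, and the resulting equation is integrated with step size $h$ over a horizon $T$. Convergence analyses \cite{BBDD24,CDS25} control the law $\nu_T^\theta$ of the output through bounds of the form
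\begin{equation}\label{eq:informal}
\KL(\mu|\nu_T^\theta)\lesssim \mathscr{E}_{\mathrm i}+T\es(\theta)+\mathscr{E}_{\mathrm d},
\end{equation}
whose three terms are the initialization, score and discretization errors.

The score error can be studied by fixing a class of networks and analyzing an empirical risk minimizer \cite{OAS23,YP25,CBB26}. In order to cover the parameter that an optimizer actually returns, Dupuis et al.\ \cite[Theorem 3.1]{DSH25} proved that, for every $\theta$,
\begin{equation}\label{eq:decomp}
\es(\theta)=\LESM(\theta)+\Gen(\theta)+\gap .
\end{equation}
Here $\LESM$ is the explicit score matching loss on the training set, $\Gen$ is a generalization gap to which learning theory applies, and $\gap$ is the \emph{data-dependent diffusion gap}. The last term does not depend on $\theta$, so no choice of algorithm can reduce it.

The expectation of $\gap$ is non-positive \cite{FRDD25,DSH25}, which suffices for the in-expectation results of \cite{FRDD25,DFH26}. The only high-probability bound we know of is \cite[Proposition 3.1]{DSH25}. If $\mu$ is supported in a ball of radius $D$, it gives, with probability at least $1-2\delta$,
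\begin{equation}\label{eq:old}
\gap\lesssim K_1^2\bigg(\sqrt{\frac{\log(1/\delta)}{n}}+\frac{\log(1/\delta)}{n}\bigg)+\frac hT\mathscr I(\mu|\gamma^d)+\frac{\mathrm W^2+K_2\sqrt h\,\mathrm W}{Th}.
\end{equation}
In this bound $K_1^2=d/(1-\rme^{-2h})+D^2$, $K_2^2=D^2+d\log(T/h)+hd$, and $\mathrm W$ is the Wasserstein distance between the noised empirical and population laws at time $h/2$. The rate $n^{-1/2}$ is then deduced from an estimate of \cite{GGNWP20} on $\mathrm W$, whose constant is exponential in $D^2/h$. After optimizing over $h$, the worst-case rate reported in \cite{DSH25} is $n^{-\mathcal O(1/d)}$. Its authors suggest that information-theoretic quantities could refine this bound.

Several earlier ideas enter our answer. The plug-in entropy of a discrete law has fluctuations of order at most $\log n/\sqrt n$ \cite{AK01}, and our lower bound follows the two-point argument known for that problem \cite{WY16}. The I-MMSE formula \cite{GSV05} has been used to bound the \emph{discretization} error of SGMs by information quantities \cite{RP25,Wai26}. For the same purpose, \cite{ABZ26} controls a second moment of the posterior covariance at one noise level by a squared entropy. We need a second moment of a sum over \emph{all} noise levels. We obtain it from the Gaussian observation process of stochastic localization \cite{Eld13,EAM22}, a discrete Hardy inequality, and the classical energy argument for martingales \cite{Gar73}. Talagrand's inequality \cite{Tal95} then gives concentration.

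\medskip\noindent\textbf{Contributions.} We replace the last term of \eqref{eq:decomp} by an explicit and optimal remainder.
\begin{itemize}
\item \textbf{A distribution-free decomposition.} Let $\Mn\ge0$ be the expected value of $\LESM$ at the true score. For every $\mu$, every $d$ and every $h\le1$, we show that with probability at least $1-\delta$, for all $\theta$,
\[
T\,\big|\es(\theta)-\big(\LESM(\theta)-\Mn\big)-\Gen(\theta)\big|\lesssim \log(\rme n)\sqrt{\frac{\log(2/\delta)}{n}}.
\]
This is a case of Theorem~\ref{thm:main}, which covers arbitrary noise schedules and improves when the support has small metric entropy.
\item \textbf{Optimality in all parameters.} The constant in Theorem~\ref{thm:main} is the value of a simple linear program. Theorem~\ref{thm:lower} shows that its worst-case value is attained, up to a universal factor, for every schedule, dimension and radius.
\item \textbf{Algorithm-dependent guarantees.} In Section~\ref{sec:algo}, we deduce the KL bounds of \cite{DSH25} without the bounded support assumption and without the Wasserstein terms.
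\end{itemize}

\noindent\textbf{Notation.} The standard Gaussian law on $\R^d$ and its density are both written $\gamma^d$. We set $\mathscr I(\mu|\gamma^d)=\int\|\nabla\log(\rmd\mu/\rmd\gamma^d)\|^2\rmd\mu$. Balls $\ball(x,r)$ are closed, and $\ball(0,\infty)=\R^d$. The relation $A\lesssim B$ means $A\le CB$ for a numerical constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Finally,
\[
\zeta_{n,\delta}:=\min\Big\{1,\sqrt{\log(2/\delta)/n}\Big\}.
\]

\section{Background on score-based models}

\textbf{Forward process.} We use the Ornstein--Uhlenbeck process $\rmd\foX_t=-\foX_t\rmd t+\sqrt2\,\rmd\mathrm B_t$. When started at $z$, it is denoted $\foX_t^z$ and has law $\mathrm N(\rme^{-t}z,(1-\rme^{-2t})\mathrm I_d)$. We write $\tilde p_{t|0}(\cdot|z)$ for the density of this law with respect to $\gamma^d$. The score of a probability measure $\pi$ is $s^\pi(t,x):=2\nabla\log\int\tilde p_{t|0}(x|z)\,\rmd\pi(z)$.

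\medskip\noindent\textbf{Score estimation.} A \emph{schedule} is a non-zero finite measure $\varpi$ with compact support in $(0,\infty)$. For a Borel map $f:(0,\infty)\times\R^d\to\R^d$, define
\begin{align*}
\ell(f,z)&:=\int\E\big\|f(t,\foX_t^z)-2\nabla\log\tilde p_{t|0}(\foX_t^z|z)\big\|^2\rmd\varpi(t),\\
\mathscr L_\pi(f)&:=\iint\E\big\|f(t,\foX_t^z)-s^\pi(t,\foX_t^z)\big\|^2\rmd\varpi(t)\,\rmd\pi(z),
\qquad \rmC(\pi):=\int\ell(s^\pi,z)\,\rmd\pi(z).
\end{align*}
Let $\data=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ have empirical measure $\mun$. The terms of \eqref{eq:decomp} are
\begin{gather*}
\es(\theta):=\mathscr L_\mu(s_\theta),\qquad \LESM(\theta):=\mathscr L_{\mun}(s_\theta),\\
\Gen(\theta):=\int\ell(s_\theta,z)\,\rmd(\mu-\mun)(z),\qquad \gap:=\rmC(\mun)-\rmC(\mu).
\end{gather*}
So that $\Gen$ is defined, we take $\ell(s_\theta,\cdot)$ to be finite and $\mu$-integrable for each $\theta\in\Theta$.

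\medskip\noindent\textbf{Backward simulation.} Let $T=Nh$. The exponential integrator starts from $\widehat X_0\sim\gamma^d$ and solves
\[
\rmd\widehat X_t=\big(-\widehat X_t+s_\theta(T-kh,\widehat X_{kh})\big)\rmd t+\sqrt2\,\rmd\mathrm B_t,\qquad t\in[kh,(k+1)h].
\]
The law of $\widehat X_T$ is $\nu_T^\theta$. The corresponding schedule, used in \cite{DSH25} and in the introduction, is
\[
\lambda:=\frac hT\sum_{k=1}^N\delta_{kh}.
\]

\noindent\textbf{Convergence bounds.} The following precise form of \eqref{eq:informal} is needed only in Section~\ref{sec:algo}.

\begin{theorem}[{\cite[Theorem 1]{CDS25}}]\label{thm:cds}
Let $\varpi=\lambda$, $h\le1\le T$ and $\mathscr I(\mu|\gamma^d)<\infty$. For every $\theta\in\Theta$,
\[
\KL(\mu|\nu_T^\theta)\lesssim\mathscr E_{\mathrm i}+T\es(\theta)+\mathscr E_{\mathrm d},\qquad
\mathscr E_{\mathrm i}:=\rme^{-2T}\KL(\mu|\gamma^d),\quad \mathscr E_{\mathrm d}:=h\mathscr I(\mu|\gamma^d).
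\]
\end{theorem}

\section{The exact order of the diffusion gap}\label{sec:main}

We state the main theorem for a general schedule in Section~\ref{sec:decomp}, evaluate its constant in Section~\ref{sec:schedule}, and show its optimality in Section~\ref{sec:lower}. The proofs are in Appendix~\ref{app:main}.

\subsection{A decomposition with an explicit remainder}\label{sec:decomp}

The signal-to-noise ratio at time $t$ is $\snr(t):=(\rme^{2t}-1)^{-1}$. Let $\omega$ be the image of the measure $4(1+\snr(t))\,\rmd\varpi(t)$ under $\snr$, and let $u_{\max}$ be the largest point of its support. Fix $D\in(0,\infty]$. For $j\in\mathbb Z$, put
\[
W_j:=(2^{j-1},2^j],\qquad \omega_j:=\omega(W_j),\qquad c_j:=\min\{d,2^jD^2\}.
\]
The set $J:=\{j:\omega_j>0\}$ is finite. For $b\ge0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(b):=\max\Big\{\sum_{j\in J}\omega_jx_j\ :\ 0\le x_j\le c_j,\ \ \sum_{j\in J}x_j\le b\Big\}.
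\end{equation}
This function is continuous, concave and non-decreasing, and $\Lambda(0)=0$. One may read $x_j$ as the information revealed about a data point while the signal-to-noise ratio crosses $W_j$. The dimension and the radius cap each $x_j$, and the entropy caps their sum. The relevant entropy is
\[
b_n(\mu):=1+\min\Big\{\log n,\ \inf_{r\ge0}\big(\log\mathcal N_\mu(r)+u_{\max}r^2\big)\Big\}\le\log(\rme n),
\]
where $\mathcal N_\mu(r)\in[1,\infty]$ is the least number of balls of radius $r$ that cover the support of $\mu$. Lastly, set $\Mn:=\E[\mathscr L_{\mun}(s^\mu)]\ge0$.

\begin{theorem}\label{thm:main}
Let $\varpi$ be any schedule and let $\mu$ be any probability measure on $\ball(0,D)$, where $D=\infty$ is allowed. Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\theta\in\Theta$,
\[
\big|\es(\theta)-\big(\LESM(\theta)-\Mn\big)-\Gen(\theta)\big|=\big|\gap+\Mn\big|\lesssim\Lambda(b_n(\mu))\,\zeta_{n,\delta}.
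\]
Moreover, $0\le\gap+\rmC(\mu)\lesssim\Lambda(b_n(\mu))$ almost surely.
\end{theorem}

The proof does not require $\mun$ to be close to $\mu$ in any metric. We bound the influence of a training point on $\rmC(\mun)$ by its mean squared distance to the training points with which it is confused after noising. We then show that these influences have root mean square $\lesssim\Lambda(b_n(\mu))$ for every dataset.

\begin{remark}[Sign of the gap]
Understanding when the gap is negative is left open in \cite[Section 3.2]{DSH25}. Write $\Lambda=\Lambda(b_n(\mu))$. Theorem~\ref{thm:main} gives $\Pb(\gap>0)\le2\exp(-cn\Mn^2/\Lambda^2)$ for a universal $c>0$. It also shows that $\gap\le-\rmC(\mu)/2$ almost surely as soon as $\rmC(\mu)$ exceeds a universal multiple of $\Lambda$. In that regime, replacing $\gap$ by any non-negative bound overestimates $\es(\theta)$ by at least $\rmC(\mu)/2$. This is why we keep the term $-\Mn$.
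\end{remark}

\subsection{Quantifying the influence of the noise schedule}\label{sec:schedule}

We first evaluate $\Lambda$ for constant steps. Set $\kappa:=d\log\big(1+D^2/(dh)\big)\in(0,\infty]$.

\begin{proposition}\label{prop:grid}
Let $\varpi=\lambda$ and $h\le1$. Then $T\Lambda(b)\lesssim\min\{b,\kappa\}$ for all $b\ge0$. If $T\ge\frac12\log(1+D^2/d)$, then $T\Lambda(b)\asymp\min\{b,\kappa\}$.
\end{proposition}

Hence, for every $\mu$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
T\gap\le T\big|\gap+\Mn\big|\lesssim\min\Big\{\log(\rme n),\ 1+\log\mathcal N_\mu(\sqrt h),\ \kappa\Big\}\,\zeta_{n,\delta},
\end{equation}
where we used $u_{\max}=\snr(h)\le1/(2h)$. The first entry of the minimum is free of $\mu$, $d$ and $h$. If the support has intrinsic dimension $d_\mu$, in the sense that $\mathcal N_\mu(r)\le(1+L/r)^{d_\mu}$, the second entry is at most $1+d_\mu\log(1+L/\sqrt h)$. Theorem~\ref{thm:main} is never worse than \eqref{eq:old}, up to a universal factor, because $\Lambda(b)\le d\sum_j\omega_j\le4K_1^2$.

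\begin{remark}
For bounded data, there is a quick way to avoid the Wasserstein terms. One has $\gap\le\int\ell(s^\mu,z)\,\rmd(\mun-\mu)(z)$ and $0\le T\ell(s^\mu,\cdot)\lesssim D^2/h$ on the support, so Hoeffding's inequality applies. The resulting bound is one-sided and has the constant $D^2/h$. This constant is at least $\kappa$, and it grows polynomially as $h\to0$, whereas the constant in \eqref{eq:new} stays bounded.
\end{remark}

Other schedules are evaluated directly from \eqref{eq:Lambda}. The noise-prediction loss of \cite{HJA20}, with training times drawn from a law $q$, corresponds to $\rmd\varpi=\rmd q/(4(1+\snr))$. Then $\omega$ is a probability measure and $\Lambda(b)\le\min\{b,d\}$, whatever $q$ is. For a single noise level $\varpi=\delta_t$, we get $\Lambda(b)\asymp(1+\snr(t))\min\{b,d,\snr(t)D^2\}$.

\subsection{A matching lower bound}\label{sec:lower}

The next theorem uses only distributions with bounded support and finite Fisher information, which are the assumptions of \cite{DSH25}.

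\begin{theorem}\label{thm:lower}
There are universal constants $c_\star,\delta_0,n_0>0$ with the following property. Let $d\ge1$, $D\in(0,\infty]$, $n\ge n_0$ and $\delta\in(0,\delta_0]$, let $\varpi$ be any schedule, and put $\Gamma:=c_\star\Lambda(\log(\rme n))\,\zeta_{n,\delta}$. There exist probability measures $\mu,\mu'$ on $\ball(0,D)$, with smooth compactly supported densities and finite Fisher information with respect to $\gamma^d$, such that:
\begin{enumerate}
\item[(i)] under $\mu^{\otimes n}$, we have $\gap\ge\Gamma$ with probability greater than $\delta$;
\item[(ii)] if a measurable function $\mathsf R$ of the dataset satisfies $\gap\le\mathsf R(\data)$ with probability at least $1-\delta$ under $\mu^{\otimes n}$, then $\mathsf R(\data)\ge\Gamma$ with probability at least $1/2$ under $\mu'^{\otimes n}$.
\end{enumerate}
\end{theorem}

Thus, for $n\ge n_0$ and $\delta\le\delta_0$, the supremum over $\mu$ of the $(1-\delta)$-quantile of $\gap$ is of exact order $\Lambda(\log(\rme n))\zeta_{n,\delta}$. For constant steps with $h\le1$ and $T\ge\frac12\log(1+D^2/d)$, this order is
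\[
\frac1T\,\min\Big\{\log n,\ d\log\Big(1+\frac{D^2}{dh}\Big)\Big\}\,\min\bigg\{1,\sqrt{\frac{\log(1/\delta)}{n}}\bigg\}.
\]
By (ii), a bound computed from the training set cannot do better in the worst case.

\section{Consequences for learning algorithms}\label{sec:algo}

In this section $\varpi=\lambda$, $h\le1\le T$ and $\mathscr I(\mu|\gamma^d)<\infty$. The support of $\mu$ may be unbounded, in which case $\kappa=\infty$. The proofs are in Appendix~\ref{app:algo}.

\begin{corollary}\label{cor:kl}
With probability at least $1-\delta$, for all $\theta\in\Theta$,
\[
\KL(\mu|\nu_T^\theta)\lesssim\mathscr E_{\mathrm i}+\mathscr E_{\mathrm d}+T\big(\LESM(\theta)-\Mn+\Gen(\theta)\big)_++\min\{b_n(\mu),\kappa\}\,\zeta_{n,\delta}.
\]
\end{corollary}

The last term is at most $\log(\rme n)\zeta_{n,\delta}$ for every $h$. The diffusion gap therefore imposes no trade-off with the discretization error, and the rate $n^{-\mathcal O(1/d)}$ caused by that trade-off in \cite{DSH25} disappears. Since the event does not depend on $\theta$, any bound on $\Gen$ can be inserted, including the trajectory bounds of \cite[Section 4.3]{DSH25}.

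As an example, consider stochastic gradient Langevin dynamics,
\[
\theta_{k+1}=(1-a\eta_k)\theta_k-\eta_k\widehat g_k+\sqrt{2\eta_k/\beta}\,\mathrm G_k,\qquad\theta_0\sim\mathrm N(0,\sigma_0^2\mathrm I).
\]
Here $\widehat g_k$ is an unbiased estimate of the gradient of the empirical risk, the $\mathrm G_k$ are independent standard Gaussian vectors, $a\ge0$, $\sup_ka\eta_k<1$ and $\sigma_0^2\beta a\le2$. Suppose that $\ell(s_\theta,Z)$, with $Z\sim\mu$, is $\tau^2$-subgaussian for each $\theta$. Then \cite[Theorem 4.1]{DSH25}, which adapts \cite{MWZZ18}, states that with probability at least $1-\delta$,
\begin{equation}\label{eq:sgld}
\E[\Gen(\theta_K)|\data]\lesssim\mathscr B_K:=\frac{\tau}{\sqrt n}\bigg(\frac\beta2\sum_{k<K}\eta_k\,\rme^{-\frac a2\sum_{l=k}^{K-1}\eta_l}\,\E\big[\|\widehat g_k\|^2\big|\data\big]+\log\frac3\delta\bigg)^{1/2}.
\end{equation}

\begin{corollary}\label{cor:sgld}
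Under these conditions, with probability at least $1-2\delta$,
\[
\E\big[\KL(\mu|\nu_T^{\theta_K})\big|\data\big]\lesssim\mathscr E_{\mathrm i}+\mathscr E_{\mathrm d}+T\big(\E[\LESM(\theta_K)|\data]-\Mn\big)_++T\mathscr B_K+\min\{b_n(\mu),\kappa\}\,\zeta_{n,\delta}.
\]
\end{corollary}

\section{Conclusion}

We determined the worst-case order of the data-dependent diffusion gap for every schedule. For constant steps, it adds at most a universal multiple of $\log(\rme n)\sqrt{\log(2/\delta)/n}$ to the KL bound. Any curse of dimensionality in the score error must therefore come from the training loss or from the generalization gap, the two terms that depend on the algorithm.

\medskip\noindent\textbf{Limitations and future works.} Our optimality statement concerns the remainder in \eqref{eq:decomp}. It is not a lower bound on the KL divergence, since $\Gen$ and $\gap$ may partly cancel for a given algorithm. We do not improve the bounds on $\Gen$, and we have not optimized the universal constants. It would be useful to determine the order of $\Mn$ for structured families of distributions.

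\appendix
\bigskip\noindent The appendix has two parts.
\begin{itemize}
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, Proposition~\ref{prop:grid} and Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:algo} derives the two corollaries of Section~\ref{sec:algo}.
\end{itemize}

\section{Omitted proofs of Section~\ref{sec:main}}\label{app:main}

Given a probability measure $\pi$ and $u>0$, let $Z\sim\pi$ and $Y=\sqrt uZ+\xi$, with $\xi\sim\gamma^d$ independent of $Z$. The posterior law of $Z$ given $Y$ has moments of all orders, since the likelihood is Gaussian. We write $\E[Z|Y]$ for its mean. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$, and set
\[
\mmse_\pi(u):=\E\|Z-\E[Z|Y]\|^2,\qquad Q_u:=u\|Z-Z'\|^2 .
\]
Then $\E Q_u=2u\,\mmse_\pi(u)$. Comparison with the estimator $Y/\sqrt u$ gives $u\,\mmse_\pi(u)\le d$. We use two standard facts \cite{GSV05}, both for finitely supported $\pi$: the function $\mmse_\pi$ is non-increasing, and
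\begin{equation}\label{eq:immse}
\int_0^u\mmse_\pi(v)\,\rmd v=2I(Z;Y),
\end{equation}
where $I$ is the mutual information. Part (ii) of the next lemma is the identity of \cite{Vin11}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $\pi$, $\rmC(\pi)=\int u\,\mmse_\pi(u)\,\rmd\omega(u)<\infty$.
\item[(ii)] For every $\pi$ and every Borel $f$, $\int\ell(f,z)\,\rmd\pi(z)=\mathscr L_\pi(f)+\rmC(\pi)$.
\item[(iii)] The map $\rmC$ is concave. It is weakly continuous on the probability measures supported in a fixed ball of finite radius.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$, let $u=\snr(t)$, and realize $\foX_t$ as $\sqrt{1-\rme^{-2t}}\,Y$. We have
\[
2\nabla\log\tilde p_{t|0}(x|z)=2x-\frac{2(x-\rme^{-t}z)}{1-\rme^{-2t}}.
\]
Differentiation under the integral shows that $s^\pi(t,x)$ is the same expression with $z$ replaced by the posterior mean. Hence
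\[
2\nabla\log\tilde p_{t|0}(\foX_t|Z)-s^\pi(t,\foX_t)=2\sqrt{u(1+u)}\,\big(Z-\E[Z|Y]\big),
\]
which gives (i). This vector is centered given $\foX_t$, so expanding the square conditionally on $\foX_t$ gives (ii).

By (ii), $\rmC(\pi)=\min_f\int\ell(f,z)\rmd\pi(z)$ is concave. For $\pi$ supported in $\ball(0,R)$ with $R<\infty$,
\[
\mmse_\pi(u)=\int\|z\|^2\rmd\pi(z)-\int\frac{\|\int z\,\gamma^d(y-\sqrt uz)\,\rmd\pi(z)\|^2}{\int\gamma^d(y-\sqrt uz)\,\rmd\pi(z)}\,\rmd y .
\]
The last integrand is weakly continuous in $\pi$ and is at most $R^2\sup_{\|z\|\le R}\gamma^d(y-\sqrt uz)$. Continuity follows by dominated convergence, first in $y$ and then in $u$.
\end{proof}

Suppose now that $\pi=\sum_iq_i\delta_{z_i}$ is finitely supported, and write $\varphi_i(y)=\gamma^d(y-\sqrt uz_i)$. Bayes' formula gives
\begin{equation}\label{eq:pairs}
\mmse_\pi(u)=\frac12\sum_{i,k}\|z_i-z_k\|^2\int\frac{q_i\varphi_i\,q_k\varphi_k}{\sum_lq_l\varphi_l}\,\rmd y .
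\end{equation}
For an atom $z$ of $\pi$, we define its \emph{influence} $\rho_\pi(z)$ by
\[
\rho_{\pi,u}(z):=\E[Q_u|Z=z],\qquad \rho_\pi(z):=\int\rho_{\pi,u}(z)\,\rmd\omega(u).
\]
By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:Crho}
\rmC(\pi)=\frac12\int\rho_\pi\,\rmd\pi .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

For $\mathbf z\in(\R^d)^n$, let $\pi_{\mathbf z}$ denote its empirical measure. The first lemma controls the effect of changing any number of points at once.

\begin{lemma}\label{lem:hamming}
For all $\mathbf z,\mathbf z'\in(\R^d)^n$,
\[
\rmC(\pi_{\mathbf z})\le\rmC(\pi_{\mathbf z'})+\frac1n\sum_{i=1}^n\rho_{\pi_{\mathbf z}}(z_i)\,\one\{z_i\ne z_i'\}.
\]
\end{lemma}

\begin{proof}
Fix $u$ and $y$. For a non-empty set $S\subset[n]=\{1,\dots,n\}$, put
\[
F_S(\mathbf z):=\min_{x\in\R^d}\sum_{i\in S}\varphi_i\|z_i-x\|^2=\frac{\sum_{i,k\in S}\varphi_i\varphi_k\|z_i-z_k\|^2}{2\sum_{l\in S}\varphi_l},
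\]
and put $F_\emptyset=0$. Take $S=\{i:z_i=z_i'\}$. The first expression shows that $F_{[n]}(\mathbf z')\ge F_S(\mathbf z')=F_S(\mathbf z)$. In the second, extend the sum in the denominator to $[n]$. Every pair missing from the numerator has an index outside $S$, so
\[
F_S(\mathbf z)\ge F_{[n]}(\mathbf z)-\sum_{i\notin S}\varphi_i\,\frac{\sum_{k\le n}\varphi_k\|z_i-z_k\|^2}{\sum_{l\le n}\varphi_l}.
\]
Multiply by $u/n$ and integrate against $\rmd y\,\rmd\omega(u)$. By \eqref{eq:pairs}, $F_{[n]}(\mathbf z)$ and $F_{[n]}(\mathbf z')$ give $\rmC(\pi_{\mathbf z})$ and $\rmC(\pi_{\mathbf z'})$. The $i$-th term of the last sum gives $\rho_{\pi_{\mathbf z}}(z_i)/n$.
\end{proof}

We next bound the influence in $L^2(\pi)$, starting with one noise level.

\begin{lemma}\label{lem:single}
If $\pi$ is finitely supported in $\ball(0,D)$, then $\|\rho_{\pi,u}\|_{L^2(\pi)}\le7\min\{d,uD^2\}$.
\end{lemma}

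\begin{proof}
By Jensen's inequality, $\|\rho_{\pi,u}\|_{L^2(\pi)}\le\|Q_u\|_{L^2}$. Clearly $Q_u\le4uD^2$. Since $(Z',Y)$ has the law of $(Z,Y)$, the vector $\xi':=Y-\sqrt uZ'$ is standard Gaussian. Thus $Q_u=\|\xi-\xi'\|^2\le2\|\xi\|^2+2\|\xi'\|^2$ has $L^2$ norm at most $4\sqrt{d^2+2d}\le7d$.
\end{proof}

The next lemma is the main step. Its bound does not depend on the number $L$ of noise levels.

\begin{lemma}\label{lem:energy}
Let $\pi$ have a finite support that is covered by $M$ balls $\ball(x_a,r)$, with $r\ge0$. Let $0<u_1<\dots<u_L$ satisfy $u_{k+1}\ge2u_k$, and let $b\ge1+\log M+u_Lr^2$. Then
\[
\Big\|\sum_{k=1}^L\rho_{\pi,u_k}\Big\|_{L^2(\pi)}\lesssim b .
\]
\end{lemma}

\begin{proof}
Let $Z\sim\pi$ and $Y_u=uZ+\mathrm B_u$, where $\mathrm B$ is an independent Brownian motion. Put $u_0=0$, $\mathcal F_k=\sigma(Y_u:u\le u_k)$ for $0\le k\le L$, and $\mathcal F_{L+1}=\sigma(Z,\mathrm B)$. Let $\pi_k$ be the law of $Z$ given $\mathcal F_k$, and set
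\[
m_k:=\E[Z|\mathcal F_k],\qquad v_k:=\E\big[\|Z-m_k\|^2\big|\mathcal F_k\big].
\]
In particular $m_{L+1}=Z$. For $1\le k\le L$, the bridge $(Y_u-uY_{u_k}/u_k)_{u\le u_k}$ is independent of $(Z,Y_{u_k})$. Hence $\pi_k$ is the posterior given $Y_{u_k}/\sqrt{u_k}$, which is the observation with signal-to-noise ratio $u_k$. It follows that
\begin{equation}\label{eq:rho}
\rho_{\pi,u_k}(Z)=u_k\,\E\big[\|Z-m_k\|^2+v_k\,\big|\,Z\big].
\end{equation}

\emph{Step 1: conditional first moments.} Let $\pi'$ be any law on the support of $\pi$, and let $u\le u_L$. The mutual information in \eqref{eq:immse} is at most $\int\KL(\mathrm N(\sqrt uz,\mathrm I_d)|P)\,\rmd\pi'(z)$ for every probability measure $P$. With $P=M^{-1}\sum_a\mathrm N(\sqrt ux_a,\mathrm I_d)$, each of these divergences is at most $\log M+ur^2/2$. Therefore $\int_0^u\mmse_{\pi'}\le2b$.

Given $\mathcal F_k$, the process $(Y_{u_k+u}-Y_{u_k})_{u\ge0}$ is an observation process of the same type, with prior $\pi_k$. Thus $\E[v_l|\mathcal F_k]=\mmse_{\pi_k}(u_l-u_k)$ for $k<l\le L$. Since $u_l\le2(u_l-u_{l-1})$ and $\mmse_{\pi_k}$ is non-increasing,
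\begin{equation}\label{eq:cond}
\E\Big[\sum_{l=k+1}^Lu_lv_l\,\Big|\,\mathcal F_k\Big]\le2\int_0^{u_L-u_k}\mmse_{\pi_k}(u)\,\rmd u\le4b,\qquad0\le k\le L .
\end{equation}

\emph{Step 2: diagonal terms.} We claim that
\begin{equation}\label{eq:diag}
\sum_{k=1}^L\E Q_{u_k}^2\lesssim b^2 .
\end{equation}
By \eqref{eq:cond} with $k=0$, we have $\sum_k\E Q_{u_k}\le8b$. Hence $\sum_k\E[Q_{u_k}^2\one\{Q_{u_k}\le100b\}]\le800b^2$.

For the remaining part, partition the support into sets $S_a\subset\ball(x_a,r)$, and put $R_{ac}=\|x_a-x_c\|$. Fix $u=u_k$. On the event $\{Z\in S_a,\ Z'\in S_c,\ Q_u>100b\}$, we have $\|Z-Z'\|>10r$, and so $R_{ac}\ge\|Z-Z'\|-2r\ge\frac45\|Z-Z'\|$. On this event, therefore,
\[
R_{ac}>8r,\qquad uR_{ac}^2>64b,\qquad Q_u\le2uR_{ac}^2 .
\]
Consider a pair $(a,c)$ satisfying the first two inequalities. Let $p_a(y)=\int_{S_a}\gamma^d(y-\sqrt uz)\,\rmd\pi(z)$. The sets $\sqrt uS_a$ and $\sqrt uS_c$ lie on opposite sides of the hyperplane bisecting $\sqrt ux_a$ and $\sqrt ux_c$, at distance at least $\frac38\sqrt uR_{ac}$ from it. On each side, bound $\min\{p_a,p_c\}$ by the density coming from the other side. The Gaussian tail bound gives
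\[
\Pb(Z\in S_a,Z'\in S_c)=\int\frac{p_ap_c}{\sum_{a'}p_{a'}}\le\int\min\{p_a,p_c\}\le\big(\pi(S_a)+\pi(S_c)\big)\,\rme^{-uR_{ac}^2/16}.
\]
Also $\rme^{-uR_{ac}^2/16}\le\rme^{-2b}\rme^{-uR_{ac}^2/32}$. Summing over $k$ and over the pairs, we get
\[
\sum_k\E\big[Q_{u_k}^2\one\{Q_{u_k}>100b\}\big]\le4\rme^{-2b}\sum_{a,c}\big(\pi(S_a)+\pi(S_c)\big)\sum_k(u_kR_{ac}^2)^2\rme^{-u_kR_{ac}^2/32}.
\]
The inner sum is $\lesssim1$, because $x^2\rme^{-x/32}\lesssim\min\{x,1/x\}$ and $u_{k+1}\ge2u_k$. The right-hand side is then $\lesssim M\rme^{-2b}\le1$, which proves \eqref{eq:diag}.

\emph{Step 3: reduction to adapted terms.} The errors $Z-m_k$ are not adapted to the observations, so we replace them by martingale increments. Let $\Sigma=\sum_{k=1}^Lu_k\|Z-m_k\|^2$. Write $Z-m_k=(m_{k+1}-m_k)+(Z-m_{k+1})$. Minkowski's inequality, together with $u_k\le u_{k+1}/2$ and $m_{L+1}=Z$, yields
\[
\Sigma^{1/2}\le\Big(\sum_{k=1}^Lu_k\|m_{k+1}-m_k\|^2\Big)^{1/2}+(\Sigma/2)^{1/2}.
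\]
Hence $\Sigma\le12\sum_ku_k\|m_{k+1}-m_k\|^2$. Define $A_k:=u_k(\|m_{k+1}-m_k\|^2+v_k)$ for $1\le k\le L$. By \eqref{eq:rho} and Jensen's inequality,
\begin{equation}\label{eq:hardy}
\Big\|\sum_k\rho_{\pi,u_k}\Big\|_{L^2(\pi)}\le12\,\Big\|\sum_kA_k\Big\|_{L^2}.
\end{equation}

\emph{Step 4: the energy estimate.} The variable $A_k$ is non-negative and $\mathcal F_{k+1}$-measurable. Since $m_{k+1}-m_k=\E[Z-m_k|\mathcal F_{k+1}]$, Jensen's inequality gives
\[
\E[A_k|\mathcal F_k]\le2u_kv_k,\qquad \E A_k^2\le4u_k^2\,\E\|Z-m_k\|^4\le4\,\E Q_{u_k}^2 .
\]
By \eqref{eq:cond}, we obtain $\E\sum_kA_k\le8b$ and $\E[\sum_{l\ge k+2}A_l|\mathcal F_{k+1}]\le8b$. Using $2A_kA_{k+1}\le A_k^2+A_{k+1}^2$, we find
\[
\E\Big(\sum_kA_k\Big)^2\le3\sum_k\E A_k^2+2\sum_k\E\Big[A_k\,\E\Big[\sum_{l\ge k+2}A_l\,\Big|\,\mathcal F_{k+1}\Big]\Big]\le12\sum_k\E Q_{u_k}^2+128b^2 .
\]
The lemma follows from \eqref{eq:diag} and \eqref{eq:hardy}.
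\end{proof}

We now combine the last two lemmas for a general schedule.

\begin{lemma}\label{lem:influence}
Let $\pi$ have a finite support, contained in $\ball(0,D)$ and covered by $M$ balls of radius $r\ge0$. Then $\|\rho_\pi\|_{L^2(\pi)}\lesssim\Lambda(b)$, where $b=1+\log M+u_{\max}r^2$.
\end{lemma}

\begin{proof}
By linear programming duality applied to \eqref{eq:Lambda}, there is $\alpha\ge0$ such that
\[
\Lambda(b)=\alpha b+\sum_{j\in J}(\omega_j-\alpha)_+c_j .
\]
Take any points $u_j\in W_j$, $j\in J$, with $u_j\le u_{\max}$. The points with even index satisfy the spacing condition of Lemma~\ref{lem:energy}, and so do those with odd index. Since $\omega_j\le\alpha+(\omega_j-\alpha)_+$, Lemmas~\ref{lem:single} and~\ref{lem:energy} give
\[
\Big\|\sum_{j\in J}\omega_j\rho_{\pi,u_j}\Big\|_{L^2(\pi)}\le\alpha\Big\|\sum_{j\in J}\rho_{\pi,u_j}\Big\|_{L^2(\pi)}+7\sum_{j\in J}(\omega_j-\alpha)_+c_j\lesssim\Lambda(b).
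\]
If each $u_j$ is drawn from $\omega(\cdot\cap W_j)/\omega_j$, the mean of $\sum_j\omega_j\rho_{\pi,u_j}$ is $\rho_\pi$. The claim follows from the convexity of the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:basic}(ii) to $f=s_\theta$, with $\pi=\mu$ and with $\pi=\mun$. Subtracting gives \eqref{eq:decomp}. Applying it to $f=s^\mu$ and $\pi=\mun$, and taking expectations, gives $\rmC(\mu)=\Mn+\E\,\rmC(\mun)$. Thus
\[
\es(\theta)-\big(\LESM(\theta)-\Mn\big)-\Gen(\theta)=\gap+\Mn=F(\data)-\E F(\data),
\]
where $F(\mathbf z):=\rmC(\pi_{\mathbf z})$ is continuous by Lemma~\ref{lem:basic}(iii).

Let $\Omega$ be the support of $\mu$ and let $\mathbf z\in\Omega^n$. The support of $\pi_{\mathbf z}$ is covered by $n$ balls of radius $0$, and also by $\mathcal N_\mu(r)$ balls of radius $r$. By Lemma~\ref{lem:influence} and the continuity of $\Lambda$, there is a universal $C$ such that
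\[
\|\rho_{\pi_{\mathbf z}}\|_{L^2(\pi_{\mathbf z})}\le\sigma:=C\Lambda(b_n(\mu))\qquad\text{for all }\mathbf z\in\Omega^n .
\]
By \eqref{eq:Crho}, $0\le F\le\sigma$ on $\Omega^n$. This proves the almost sure statement, and it shows that $|F-\E F|\le\sigma$.

Talagrand's inequality \cite[Section 4.1]{Tal95} states that $\Pb(A)\,\Pb(\mathrm{dist}(\cdot,A)\ge t)\le\rme^{-t^2/4}$ for a product measure $\Pb$, a measurable set $A$ and $t>0$, where
\[
\mathrm{dist}(\mathbf z,A):=\sup_{w\in\R_+^n,\ \|w\|\le1}\ \inf_{\mathbf z'\in A}\ \sum_iw_i\one\{z_i\ne z_i'\}.
\]
The weights in Lemma~\ref{lem:hamming} have Euclidean norm at most $\sigma/\sqrt n$. Hence $F(\mathbf z)\ge x+\sigma t/\sqrt n$ implies $\mathrm{dist}(\mathbf z,\{F\le x\})\ge t$, and
\[
\Pb(F\le x)\,\Pb(F\ge x+\sigma t/\sqrt n)\le\rme^{-t^2/4}\qquad\text{for all }x\in\R .
\]
Let $m$ be a median of $F$. The choices $x=m$ and $x=m-\sigma t/\sqrt n$ give $\Pb(|F-m|\ge\sigma t/\sqrt n)\le4\rme^{-t^2/4}$. Integrating in $t$ yields $|\E F-m|\le8\sigma/\sqrt n$. Therefore, with probability at least $1-\delta$,
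\[
|F-\E F|\le\frac{\sigma}{\sqrt n}\Big(8+2\sqrt{\log(4/\delta)}\Big)\lesssim\sigma\sqrt{\frac{\log(2/\delta)}n}.
\]
Together with $|F-\E F|\le\sigma$, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grid}}

\begin{proof}
The function $\snr$ is decreasing and satisfies $(\log\snr)'=-2(1+\snr)$. For $h\le1$, we have $\frac1{7h}\le\snr(h)\le\frac1{2h}$ and $\frac12\le h(1+\snr(h))\le\frac32$.

\emph{Upper bound.} For $j\in J$, the indices $k\le N$ with $\snr(kh)\in W_j$ form an interval $\{k_0,\dots,k_1\}$, and
\[
\sum_{k=k_0+1}^{k_1}2h\big(1+\snr(kh)\big)\le\log\frac{\snr(k_0h)}{\snr(k_1h)}\le\log2 .
\]
Hence $T\omega_j=4\sum_{k=k_0}^{k_1}h(1+\snr(kh))\le6+2\log2\le8$. It follows that $T\Lambda(b)\le8\min\{b,\sum_{j\in J}c_j\}$, which settles the case $D=\infty$.

For $D<\infty$, put $\phi(u)=\min\{d,uD^2\}$ and $\kappa_0=\int_0^{\snr(h)}\phi(u)\,\rmd u/u$. Since $\phi(u)\asymp uD^2/(1+uD^2/d)$, we have $\kappa_0\asymp d\log(1+\snr(h)D^2/d)\asymp\kappa$. For $j\in J$, the interval $W_{j-1}$ is contained in $(0,\snr(h)]$, and $c_j\le4\phi$ on it. Hence $\sum_{j\in J}c_j\le4\kappa_0/\log2\le6\kappa_0$, and the upper bound follows.

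\emph{Lower bound.} The vector $x_j=c_j\min\{1,b/(6\kappa_0)\}$ is feasible in \eqref{eq:Lambda}. It therefore suffices to show that $T\sum_j\omega_jc_j\ge\kappa_0$. We have
\[
T\sum_j\omega_jc_j\ge S:=4h\sum_{k=1}^N\big(1+\snr(kh)\big)\phi(\snr(kh)).
\]
The function $t\mapsto(1+\snr(t))\phi(\snr(t))$ is non-increasing, so
\[
S\ge4\int_h^T(1+\snr(t))\phi(\snr(t))\,\rmd t=2\int_{\snr(T)}^{\snr(h)}\phi(u)\frac{\rmd u}u .
\]
The condition on $T$ means that $\snr(T)D^2\le d$. Keeping only the first term of $S$ then gives
\[
S\ge2\phi(\snr(h))\ge2\snr(T)D^2=2\int_0^{\snr(T)}\phi(u)\frac{\rmd u}u .
\]
Averaging the two estimates yields $S\ge\kappa_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We need two lemmas. The first realizes the value of \eqref{eq:Lambda} by a distribution with few atoms.

\begin{lemma}\label{lem:construct}
For each integer $H\ge1$, there is a finitely supported law $\nu$ on $\ball(0,D/2)$, whose atoms all have mass at least $2^{-H}$, such that $\rmC(\nu)\gtrsim\Lambda(H)$.
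\end{lemma}

\begin{proof}
Let $J_0=\{j\in J:c_j<1\}$ and $J_1=J\setminus J_0$. Maximize $\sum_{j\in J_1}\omega_jk_j$ under the constraints $0\le k_j\le\lfloor c_j\rfloor$ and $\sum_jk_j\le H$. Filling the coordinates in decreasing order of $\omega_j$ gives a maximizer with integer entries. Since $\lfloor c_j\rfloor\ge c_j/2$ on $J_1$,
\begin{equation}\label{eq:split}
\Lambda(H)\le\sum_{j\in J_0}\omega_jc_j+2\sum_{j\in J_1}\omega_jk_j .
\end{equation}
We construct one law for each non-zero sum in \eqref{eq:split}, and keep the one with the larger value of $\rmC$.

Let $\psi$ be the $\mmse$ function of a uniform sign in $\R$. It is non-increasing, and $\psi(1)>0$. If $V$ is uniform on $\{\pm1\}^k\times\{0\}^{d-k}$, the $\mmse$ function of $aV$ is $u\mapsto ka^2\psi(ua^2)$.

\emph{First sum.} Here $D<\infty$, and $c_j=2^jD^2<1$ on $J_0$. Let $\nu$ be uniform on the two points $(\pm D/2,0,\dots,0)$. For $j\in J_0$ and $u\in W_j$, we have $u\,\mmse_\nu(u)\ge\psi(1)c_j/8$. By Lemma~\ref{lem:basic}(i), $\rmC(\nu)\gtrsim\sum_{j\in J_0}\omega_jc_j$.

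\emph{Second sum.} For each $j\in J_1$ with $k_j\ge1$, put $y_j=k_j2^{-j}\le D^2$. Group these indices according to the integer $\lceil\log_4y_j\rceil$, and let $J^*$ consist of the largest index of each group. Let $\nu$ be the law of
\[
Z=\frac18\sum_{j\in J^*}2^{-j/2}V_j,
\]
where the $V_j$ are independent and uniform on $\{\pm1\}^{k_j}\times\{0\}^{d-k_j}$. This vector is a function of at most $H$ independent signs, so its atoms have mass at least $2^{-H}$. The numbers $\sqrt{y_j}$, $j\in J^*$, are at most $D$ and lie in distinct dyadic intervals. Their sum is thus at most $4D$, and $\|Z\|\le D/2$.

Let $k_j\ge1$ and $u\in W_j$, and let $j^*\ge j$ be the element of $J^*$ in the group of $j$. Raising the signal-to-noise ratio to $2^{j^*}$ and revealing all the vectors other than $V_{j^*}$ can only decrease the estimation error. Hence
\[
\mmse_\nu(u)\ge\frac{y_{j^*}}{64}\,\psi(1/64)\ge\frac{\psi(1)}{256}\,y_j .
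\]
Therefore $u\,\mmse_\nu(u)\ge\psi(1)k_j/512$, and $\rmC(\nu)\gtrsim\sum_{j\in J_1}\omega_jk_j$.
\end{proof}

The second lemma shows that the negative mean of the gap is small for such distributions.

\begin{lemma}\label{lem:bias}
Let $\pi$ be finitely supported, with all atoms of mass at least $q>0$. If $\widehat\pi_n$ is the empirical measure of $n\ge2$ independent samples from $\pi$, then $\E\,\rmC(\widehat\pi_n)\ge\big(1-\frac1{nq}\big)\rmC(\pi)$.
\end{lemma}

\begin{proof}
We may assume that $\pi$ has at least two atoms, so that $q\le1/2$. Let $z_i$ be the atoms, $q_i$ their masses, and $R_i=\widehat\pi_n(\{z_i\})/q_i$. Fix $u$ and $y$. When $\pi$ is replaced by $\widehat\pi_n$, the $(i,k)$ integrand in \eqref{eq:pairs} is multiplied by $R_iR_k/\bar R$, where $\bar R=\sum_lq_l\varphi_lR_l/\sum_lq_l\varphi_l>0$. For $i\ne k$, the moments of the multinomial law are
\[
\E[R_iR_k]=\frac{n-1}n,\qquad\E[R_iR_kR_l]=\frac{n-1}{n^2}\Big(n-2+\frac{\one\{l\in\{i,k\}\}}{q_l}\Big).
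\]
Since $\bar R$ is a deterministic convex combination of the $R_l$, the Cauchy--Schwarz inequality gives
\[
\E\frac{R_iR_k}{\bar R}\ge\frac{(\E[R_iR_k])^2}{\E[R_iR_k\bar R]}\ge\frac{n-1}{n-2+1/q}\ge1-\frac1{nq}.
\]
It remains to sum over $i\ne k$ and to integrate in $y$ and $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Lambda_n=\Lambda(\log(\rme n))>0$. Take $n_0\ge16$ and $H=\lfloor\frac14\log_2n\rfloor$. Since $H\asymp\log(\rme n)$ and $\Lambda$ is concave with $\Lambda(0)=0$, we have $\Lambda(H)\gtrsim\Lambda_n$. Let $\nu$ be given by Lemma~\ref{lem:construct}, and define
\[
\pi_x:=(1-x)\delta_{\{0\}}+x\nu,\qquad g(x):=\rmC(\pi_x),\qquad x\in[0,1],
\]
where $\delta_{\{0\}}$ is the Dirac mass at the origin. The function $g$ is concave, and $g(1)\ge a_1\Lambda_n$ for a universal $a_1>0$.

\emph{Step 1: the slope of $g$.} The law $\pi_x$ has at most $2^H+1\le n$ atoms. By Lemma~\ref{lem:influence}, $\|\rho_{\pi_x}\|_{L^2(\pi_x)}\le a_2\Lambda_n$ for a universal $a_2\ge a_1$. The variable $Q_u$ vanishes when $Z=Z'=0$, and the pair $(Z,Z')$ is exchangeable. Hence $\E Q_u\le2\E[Q_u\one\{Z\ne0\}]$, and the Cauchy--Schwarz inequality gives
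\begin{equation}\label{eq:gsmall}
g(x)\le\int_{\{z\ne0\}}\rho_{\pi_x}\,\rmd\pi_x\le a_2\sqrt x\,\Lambda_n .
\end{equation}
Put $p=a_1^2/(8a_2^2)\le1/8$ and $\epsilon=p\,\zeta_{n,\delta}\le p$. Then $g(2p)\le a_1\Lambda_n/2$, and concavity gives
\begin{equation}\label{eq:slope}
g(p+\epsilon)-g(p)\ge\epsilon\,\frac{g(1)-g(2p)}{1-2p}\ge\frac{a_1\epsilon}2\Lambda_n .
\end{equation}
We set $c_\star=a_1p/8$, so that the right-hand side of \eqref{eq:slope} equals $4\Gamma$.

\emph{Step 2: sampling from $\pi_{p+\epsilon}$.} Take $n_0\ge p^{-4}$. The atoms of $\pi_{p+\epsilon}$ then have mass at least $pn^{-1/4}\ge n^{-1/2}$. Draw the dataset from $\pi_{p+\epsilon}^{\otimes n}$. By Lemma~\ref{lem:bias} and \eqref{eq:gsmall}, $\E\,\rmC(\mun)\ge g(p+\epsilon)-a_2\Lambda_n/\sqrt n$. Theorem~\ref{thm:main} then gives a universal $a_3$ such that, with probability at least $7/8$,
\[
\rmC(\mun)\ge g(p+\epsilon)-a_3\Lambda_n/\sqrt n .
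\]
Choose $n_0$ large and $\delta_0$ small enough that $\sqrt n\,\zeta_{n,\delta}=\min\{\sqrt n,\sqrt{\log(2/\delta)}\}\ge a_3/(2c_\star)$. By \eqref{eq:slope}, we obtain $\rmC(\mun)\ge\rmC(\pi_p)+2\Gamma$ with probability at least $7/8$.

\emph{Step 3: smoothing.} Let $U$ have density $f^2$, where $f$ is smooth and supported in $\ball(0,1)$. For $0<\sigma<D/2$, let $\mu$ and $\mu'$ be the convolutions of $\pi_p$ and $\pi_{p+\epsilon}$ with the law of $\sigma U$. They have smooth densities with compact support in $\ball(0,D)$. By the Cauchy--Schwarz inequality, each of these densities $\varrho$ satisfies $\int_{\{\varrho>0\}}\|\nabla\varrho\|^2/\varrho\le4\sigma^{-2}\int\|\nabla f\|^2$. Their Fisher information with respect to $\gamma^d$ is therefore finite.

Realize a sample from $\mu'$ by adding independent copies of $\sigma U$ to the points of Step 2. As $\sigma\to0$, Lemma~\ref{lem:basic}(iii) shows that $\rmC(\mu)\to\rmC(\pi_p)$, and that $\rmC(\mun)$ converges almost surely to its value in Step 2. For $\sigma$ small enough, the set
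\[
A:=\{\mathbf z:\rmC(\pi_{\mathbf z})-\rmC(\mu)\ge\Gamma\}
\]
thus satisfies $\mu'^{\otimes n}(A)\ge3/4$.

\emph{Step 4: change of measure.} The laws $\mu$ and $\mu'$ are the images of the Bernoulli laws with parameters $p$ and $p+\epsilon$ under the same Markov kernel. By the data processing inequality,
\[
\chi^2(\mu'|\mu)\le\frac{\epsilon^2}{p(1-p)}\le\frac{\log(2/\delta)}{2n}.
\]
Take $\delta_0\le1/512$. For any measurable set $E$ with $\mu^{\otimes n}(E)\le\delta$, the Cauchy--Schwarz inequality gives
\[
\mu'^{\otimes n}(E)^2\le\delta\,\big(1+\chi^2(\mu'|\mu)\big)^n\le\sqrt{2\delta}\le\frac1{16}.
\]
Since $\mu'^{\otimes n}(A)\ge3/4$, we must have $\mu^{\otimes n}(A)>\delta$, which is (i). For (ii), take $E=\{\mathbf z:\rmC(\pi_{\mathbf z})-\rmC(\mu)>\mathsf R(\mathbf z)\}$. Then $\mathsf R\ge\Gamma$ on $A\setminus E$, and $\mu'^{\otimes n}(A\setminus E)\ge1/2$.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:algo}}\label{app:algo}

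\begin{proof}[Proof of Corollary~\ref{cor:kl}]
By Theorem~\ref{thm:main} and Proposition~\ref{prop:grid}, there is a universal $C$ such that, with probability at least $1-\delta$, for all $\theta$,
\begin{equation}\label{eq:last}
T\es(\theta)\le T\big(\LESM(\theta)-\Mn+\Gen(\theta)\big)+C\min\{b_n(\mu),\kappa\}\,\zeta_{n,\delta}.
\end{equation}
Bound the first term on the right by its positive part, and insert the result in Theorem~\ref{thm:cds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgld}]
With probability at least $1-2\delta$, the dataset satisfies both \eqref{eq:sgld} and \eqref{eq:last}. Fix such a dataset. We may assume that $\E[\LESM(\theta_K)|\data]$ is finite, as there is nothing to prove otherwise. Take $\theta=\theta_K$ in \eqref{eq:last} and in Theorem~\ref{thm:cds}, and integrate both inequalities over the randomness of the algorithm. The claim then follows from \eqref{eq:sgld}.
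\end{proof}

\end{document}
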